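# Complementary Behavior Policies Can Add Convergence Exponents: Minimax Rates for Distributed Off-Policy Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that learn a linear approximation of the value function of one target policy in a large Markov decision process. Each agent follows its own behavior policy and does not know those of the others. For general finite families of policy overlap patterns, we determine the minimax error up to logarithmic factors, jointly in the number $n$ of episodes per agent and the number $W$ of bits exchanged. With unlimited communication the error is $n^{-a_*+o(1)}$, where $a_*$ is determined by an explicit convex set. Up to the ceiling $1/2$, this exponent can equal the *sum* of the agents' individual exponents, and it never exceeds that sum. Collaboration can thus take the $N$-th root of the sample complexity. Under uniform bounds on the importance ratios, the complete law is $n^{-a_*}+W^{-1/2}(n/W)^{-\bar a}$, where $\bar a$ is the exponent of the best agent. Algorithms that use only local importance ratios, including consensus-based temporal difference schemes, are then limited to $\bar a$, however much they communicate. If no agent attains the rate $n^{-1/2}$ alone, the team cannot attain it with fewer than $n^{1-o(1)}$ bits.

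## 1 Introduction

*Off-policy learning* evaluates a target policy from data generated by other policies. When the state space is too large for a tabular representation, multi-step methods correct the mismatch by products of *importance sampling ratios*, usually stored in eligibility traces [2]. Such methods converge under weak conditions [3, 4], but the products may have infinite variance. With a single behavior policy, lower bounds show that the attainable error can decay as a small power of the sample size [5, 6].

*Distributed multi-agent learning* offers a possible remedy. Stanković, Beko and Stanković [1] let agents with different behavior policies run gradient temporal difference recursions, each with its own ratios, and couple the estimates by consensus. They prove weak convergence under strict *information structure constraints* (ISC) and derive a constant-factor variance reduction for identical agents. They also argue, with supporting simulations, that complementary behavior policies can substantially accelerate learning. Their analysis does not determine how large this acceleration can be, or whether strict ISC permit it.

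Related results concern regimes in which the error is already of order $n^{-1/2}$. They include linear speedup in federated learning [7], the benefit of heterogeneous coverage [8] and the communication cost [9] in tabular $Q$-learning, and variance-optimal combinations of several logging policies [10, 11].

The purpose of this paper is to answer both questions when the *exponent* of convergence is at stake. We give an algorithm and a lower bound that match up to logarithmic factors, for every communication budget above a polylogarithmic one. The lower bound covers all interactive algorithms. Complementary policies turn out to be able to multiply the exponent by $N$. This gain requires the agents to evaluate their policies on *one another's trajectories*, and we determine how many such evaluations are needed.

The algorithm combines the maximum heuristic of multiple importance sampling [12] with subsampling and a division of labor by trajectory length. The lower bound without communication limits develops the combination-lock argument used in [6]. The main step is the lower bound with limited communication. It uses a reward perturbation that changes the value function but cancels in the data of every individual agent. Its analysis builds on the interactive data processing method of [13], in a sparse form related to [14].

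The paper is organized as follows. Section 2 formulates the problem and defines the algorithm. Section 3 contains preliminary lemmas and the three main theorems. Section 4 discusses consensus algorithms and the scope of the results. Section 5 gives an example.

## 2 Distributed Off-Policy Value Function Approximation

### 2.1 Problem Formulation

Consider a finite Markov decision process with initial distribution $\xi$, discount factor $\gamma\in(0,1)$, target policy $\pi$ and features $\phi(s)\in\mathbb R^p$. Fix $\lambda\in(0,1]$ and put $\eta=\gamma\lambda$. For an episode $S_0,A_0,R_1,S_1,\ldots$ with $S_0\sim\xi$, define

$$
Q_t=\phi(S_0)\big[(\gamma\phi(S_t)-\phi(S_{t-1}))^T\ \vdots\ R_t\big],\qquad
[G\ \vdots\ b]=\sum_{t\ge1}\eta^{t-1}E_\pi Q_t. \tag{1}
$$

The desired parameter $\theta^*$ solves $G\theta+b=0$, which is the projected $\lambda$-Bellman equation with weighting $\xi$. For $\lambda=1$, $\phi^T\theta^*$ is the best approximation of the value function in $L^2(\xi)$.

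Agent $i$ generates $n$ independent episodes using a behavior policy $\pi^{(i)}$, independently of the other agents. Its local ratios are $\rho_i(s,a)=\pi(a|s)/\pi^{(i)}(a|s)$. For a trajectory prefix of length $t$, let

$$
L_{i,t}=\prod_{k<t}\rho_i(S_k,A_k),\qquad L_{*,t}=\min_iL_{i,t}.
$$

Fix an integer $K\ge1$. An *overlap pattern* is an array of positive numbers $z_i(a)$, $i\le N$, $a\le K$, with $\sum_a1/z_i(a)\le K$ for every $i$. Its law is that of the vector $z(a)=(z_1(a),\ldots,z_N(a))$ for uniformly distributed $a$.

**(A1)** (*Target and behavior policies*)

a) $\mathcal K$ is a nonempty finite set of patterns, closed under replacing any row $z_i(\cdot)$ by ones.

b) At every state $s$, the vector $(\rho_i(s,A))_{i\le N}$ with $A\sim\pi(\cdot|s)$ has the law of a pattern in $\mathcal K$.

**(A2)** $|R_t|\le1$, $\|\phi(s)\|\le1$ and $\|G^{-1}\|\le g$, for a fixed $g\ge p/(1-\gamma)$.

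**(A3)** There are at most $n^\sigma$ states and actions, for a fixed $\sigma\ge4+\ln K/\ln(1/\eta)$.

**Remark 1.** Any finite collection of one-state policy tables with finite ratios and rational target probabilities can be written as patterns. The closure in (A1a) means that an agent is also allowed to be on-policy at any state. Assumption (A3) bounds the length of a state's name, while allowing many more states than observations.

Agent $i$ knows $\mathcal K$, $\phi$, $\pi$, its own entire policy $\pi^{(i)}$ and its own episodes. The agents interactively write at most $W$ bits on a common board, whose contents determine the next writer. Common and private randomness are allowed. Finally, agent 1 outputs $\hat\theta$. The board can be implemented on any strongly connected graph by forwarding its contents. Conversely, it can carry all scheduled messages of an algorithm on a graph.

Define the minimax error

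$$
\mathcal E(n,W)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}E\|\hat\theta-\theta^*\|,
$$

where the instances satisfy (A1)–(A3). An algorithm is *local* if it evaluates each $\pi^{(i)}$ only at states visited by agent $i$. Let $\mathcal E_{\rm loc}(n)$ be the minimax error of local algorithms with unlimited communication. Such algorithms may pool their complete logs.

Throughout, $n$ is sufficiently large. Positive constants $c,C$ depend only on $N,p,\gamma,\lambda,g,\sigma,\mathcal K$. Matrix estimation errors are measured in the Frobenius norm.

### 2.2 The Rate Function

A *pattern tree* is a complete $K$-ary tree of depth $t$ with a pattern from $\mathcal K$ at every inner node. Multiplying the vectors $z(a)$ along the path to a leaf gives its ratios $L_{i,t}$.

For $\tau\ge1$ and $i\in\{1,\ldots,N,*\}$, let $F_{i,t}(\tau)$ be the largest proportion of leaves with $L_{i,t}\ge\tau$ in any such tree. By (A1a), $F_{i,t}(1)=1$. Define

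$$
d_{*,t}=\sup_{\tau\ge1}\min\Big\{F_{*,t}(\tau),\sqrt{\tau F_{*,t}(\tau)/n}\Big\},
$$

$$
d_{i,t}(W)=\sup_{\tau\ge1}\min\Big\{F_{i,t}(\tau),\sqrt{\tau F_{i,t}(\tau)/n},\sqrt{F_{i,t}(\tau)/W}\Big\},
$$

$$
\Delta(n,W)=\sup_{t\ge1}\eta^t\Big[d_{*,t}+\min_{i\le N}d_{i,t}(W)\Big]. \tag{2}
$$

The three terms in $d_{i,t}$ correspond to three ways of treating trajectories that are rare for agent $i$: ignoring them, estimating their contribution locally, and delegating them to other agents. Notice that $d_{*,t}\ge n^{-1/2}$.

### 2.3 Definition of the Algorithm

Choose a quota $q\in[1,n]$, and put $\tau_0=n/q$ and $H=\lceil\ln n/\ln(1/\eta)\rceil$. The *level* of a prefix for agent $j$ is

$$
\ell_j=\max\{-1,\lfloor\log_2(L_{j,t}/\tau_0)\rfloor\}.
$$

The *owner* of the prefix is the agent with the smallest level, with ties resolved by index. For each $t\le H$, let the *leader* $i(t)$ minimize $d_{i,t}(q)$, and perform two steps.

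1. *Local step.* The leader gives weight $L_{i(t),t}$ to each of its own length-$t$ prefixes with $L_{i(t),t}<\tau_0$.

2. *Delegation step.* Each agent $j$ posts each of its length-$t$ prefixes independently with probability $\min\{1,L_{j,t}/\tau_0\}$. Only states and actions are posted. All agents reply with their levels for that prefix. If $j$ is its owner and $\ell_{i(t)}\ge0$, the prefix receives weight $\max\{L_{j,t},\tau_0\}$.

All other prefixes receive weight zero. Each agent sums $n^{-1}\eta^{t-1}\cdot\text{weight}\cdot Q_t$ over its episodes and over $t\le H$, and posts the result rounded to multiples of $1/n$. These sums add up to $[\hat G\ \vdots\ \hat b]$.

Every agent outputs the projection of $-\hat G^{-1}\hat b$ onto the ball of radius $g/(1-\eta)$, which contains $\theta^*$. The output is zero if $\hat G$ is singular. The algorithm also stops with output zero if an agent would post more than $6q+3\log_2n$ prefixes of one length.

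## 3 Convergence Rate Analysis

### 3.1 Preliminaries

#### 3.1.1 Properties of the Importance Weights

**Lemma 1.** *Under (A1), $P_\pi\{L_{i,t}\ge\tau\}\le F_{i,t}(\tau)$ for $i\in\{1,\ldots,N,*\}$.*

**Proof:** For $x\in\mathbb R_+^N$, let $V_0(x)$ indicate $x_i\ge\tau$, or $\min_jx_j\ge\tau$ when $i=*$. Define

$$
V_{k+1}(x)=\max_{z\in\mathcal K}\frac1K\sum_aV_k(x\circ z(a)),
$$

where $\circ$ is the componentwise product. By (A1b) and induction, $V_k$ bounds the conditional probability of the event when $k$ steps remain. The maximizing patterns form a tree that attains $V_t(\mathbf 1)$. ∎

**Lemma 2.** *Consider the algorithm without the stopping rule. Let $\mathcal B$ be a set of length-$t$ prefixes of target probability $m$, on which the weights are at most $\tau$. Let $\hat Q_{\mathcal B}$ be $1/n$ times the weighted sum of $Q_t$ over all sampled prefixes in $\mathcal B$. Then*

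$$
E\|\hat Q_{\mathcal B}-E_\pi[Q_t1_{\mathcal B}]\|\le6\min\{m,\sqrt{\tau m/n}\}.
$$

**Proof:** For each prefix, exactly one agent $j$ can assign a nonzero weight. This is the leader if $L_{i(t),t}<\tau_0$, and the owner otherwise. Given the prefix, the expected weight is $L_{j,t}$. Hence $\hat Q_{\mathcal B}$ is unbiased, and the expected total weight on $\mathcal B$ is $nm$.

Since $\|Q_t\|\le3$, the triangle inequality gives the bound $6m$. The episodes are independent, so the variance is at most $9\tau nm/n^2$. ∎

#### 3.1.2 Communication Part

The next lemma limits what two parties can learn about a sparse correlation. Relation (3) below is the starting point of [13], and the reduction to one coordinate is the direct sum argument of [15]. Bounds for strongly biased binary pairs appear in [14]. We need a version for general alphabets, and give a complete proof. Information is measured in nats.

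**Lemma 3.** *Two parties hold $X=(X_k)_{k\le M}$ and $Y=(Y_k)_{k\le M}$, respectively. Under $P^1$, the finite-valued pairs $(X_k,Y_k)$ are i.i.d. with law*

$$
P(x)P(y)(1+h(x,y)),\qquad |h|\le1/2,
$$

*where $P(x)$ and $P(y)$ are its marginals. Under $P^0$, they are i.i.d. with law $P(x)P(y)$. Suppose that, for some $s\le10^{-4}$:*

*a) $E\,h(x,Y_1)^2\le s$ for every $x$;*

*b) $h(x,\cdot)=0$ outside a set $\mathcal X$ with $P\{X_1\in\mathcal X\}\le s$.*

*Then the transcript $\Pi$ of any $W$-bit protocol satisfies $D(P^1_\Pi\|P^0_\Pi)\le10^4sW$.*

**Proof:** Fix the common randomness. All information quantities refer to $P^1$. Under $P^0$, the inputs remain independent given the transcript. The chain rule therefore gives

$$
I(X;Y)=D(P^1_{XY\Pi}\|P^0_{XY\Pi})\ge D(P^1_\Pi\|P^0_\Pi)+I(X;Y|\Pi). \tag{3}
$$

*Part 1.* Suppose first that $M=1$, with private randomness allowed. We prove

$$
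I(X;Y)-I(X;Y|\Pi)\le2880\,s\,I(X,Y;\Pi). \tag{4}
$$

Given a partial transcript $v$, the posterior has the form

$$
\alpha(x)\beta(y)(1+h(x,y))/Z,
$$

where $\alpha,\beta$ are probability vectors and $Z\in[1/2,3/2]$. A bit from the first party changes only $\alpha$ and $Z$. A bit from the second changes only $\beta$ and $Z$. The posterior marginals are within a factor 3 of $\alpha$ and $\beta$. Put

$$
e_1=P^1\{X\in\mathcal X|v\},\qquad e_2=\max_xE[h(x,Y)^2|v],\qquad D_v=D(P^1_{XY|v}\|P^1_{XY}).
$$

Call $v$ *regular* if $e_1,e_2\le4s$. The empty transcript is regular.

Suppose the first party sends a bit $B$ at a regular $v$. The conditional mutual information between the inputs decreases, in expectation, by $I(B;Y|v)$. Let $k_x$ be the density of $P^1_{Y|x,v}$ with respect to $\beta$. Then

$$
k_x\ge1/3,\qquad \|k_x-1\|_{L^2(\beta)}^2\le4E_\beta h(x,Y)^2\le12e_2.
$$

Pass two input laws $\nu',\nu$ through this channel. Bounding relative entropy by $\chi^2$ divergence, and using Pinsker's inequality, shows that the relative entropy of the outputs is at most

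$$
3\Big\|\sum_x(\nu'-\nu)(x)(k_x-1)\Big\|_{L^2(\beta)}^2
\le36e_2\|\nu'-\nu\|_1^2\le72e_2D(\nu'\|\nu).
$$

Consequently, $I(B;Y|v)\le288s\,I(B;X,Y|v)$. For a bit from the second party, the corresponding squared norm is at most $4E_\alpha h(X,y)^2\le3e_1$, so the same bound holds for $I(B;X|v)$.

Now let $v$ be the first irregular transcript. Comparing the posterior with $\alpha\otimes\beta$ gives

$$
I(X;Y|v)\le4E_{\alpha\otimes\beta}h^2\le36e_1e_2.
$$

The last bit left either $\alpha$ or $\beta$ unchanged, so $\min(e_1,e_2)\le36s$. For any function $0\le f\le1$ of the inputs, the entropy inequality gives

$$
E[f|v]\le D_v+\ln Ee^f\le D_v+2Ef.
$$

Thus $\max(e_1,e_2)\le D_v+2s$. This maximum exceeds $4s$, so it is at most $2D_v$. It follows that $I(X;Y|v)\le2592sD_v$.

Stop at the first irregular transcript, or at the end of the protocol, and call the result $\Pi'$. The total decrease up to this time is at most $288s\,I(X,Y;\Pi')$. The expected decrease afterwards is at most $2592s\,ED_{\Pi'}=2592s\,I(X,Y;\Pi')$. This proves (4).

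The left side of (4) equals $I(X,Y;\Pi)-I(X;\Pi|Y)-I(Y;\Pi|X)$. Since $2880s\le1/2$, rearrangement gives

$$
I(X;Y)-I(X;Y|\Pi)\le5760s\,[I(X;\Pi|Y)+I(Y;\Pi|X)]. \tag{5}
$$

*Part 2.* For general $M$, let $O_k=(X_{<k},Y_{>k})$. Given $O_k$, the first party can privately sample $X_{>k}$ and the second can privately sample $Y_{<k}$. Hence $\Pi$ is the transcript of a protocol for the single pair $(X_k,Y_k)$, to which (5) applies.

The chain rule and independence of the pairs give

$$
I(X;Y|\Pi)\ge\sum_kI(X_k;Y_k|\Pi,O_k),
$$

$$
\sum_kI(X_k;\Pi|Y_k,O_k)\le\sum_kI(X_k;\Pi|X_{<k},Y)\le W\ln2.
$$

Symmetrically, $\sum_kI(Y_k;\Pi|X_k,O_k)\le W\ln2$. Sum (5) over $k$, use $I(X;Y)=\sum_kI(X_k;Y_k)$, and apply (3). ∎

### 3.2 Rate Proofs

Theorems 1 and 2 identify the minimax error with $\Delta$. Theorem 3 evaluates its exponents.

**Theorem 1.** *Let (A1)–(A3) hold. The algorithm with quota $q$ uses at most $Cq\ln^4n$ bits and satisfies*

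$$
E\|\hat\theta-\theta^*\|\le C\ln^2n\;\Delta(n,q).
$$

*For $q=1$, the same error bound holds with the delegation step omitted. The resulting algorithm is local and uses at most $C\ln n$ bits.*

**Proof:** *Part 1.* For fixed $j$ and $t$, the number of posted prefixes is binomial with mean at most $n/\tau_0=q$. By Chernoff's inequality, the stopping rule is triggered with probability at most $NHn^{-3}$. The error is bounded, so this event has a negligible effect.

A prefix and its replies take $O(\ln^2n)$ bits. At most $O(q\ln^2n)$ prefixes are posted. The final sums have magnitude $n^{O(1)}$ and take $O(\ln n)$ bits. This proves the communication bounds.

*Part 2.* Fix $t\le H$, and write $i=i(t)$ and $\ell_*=\min_j\ell_j$. Partition the prefixes as follows, and apply Lemmas 1 and 2.

- On $\{L_{i,t}<1\}$, the error is at most $6n^{-1/2}\le6d_{*,t}$.

- On $\{\tau\le L_{i,t}<\min(2\tau,\tau_0)\}$, for $\tau=1,2,4,\ldots<\tau_0$, the weights are at most $2\tau$ and the probability is at most $F_{i,t}(\tau)$. Since $\tau/n\le1/q$, the error is at most $Cd_{i,t}(q)$.

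- On $\{\ell_i\ge0,\ \ell_*=-1\}$, the nonzero weights equal $\tau_0$ and the probability is at most $F_{i,t}(\tau_0)$. Since $\tau_0/n=1/q$, the error is at most $Cd_{i,t}(q)$.

- On $\{\ell_*=k\}$, for $k\ge0$ with $\tau=2^k\tau_0<n$, the weights are at most $2\tau$ and the probability is at most $F_{*,t}(\tau)$. The error is at most $Cd_{*,t}$.

- The remaining prefixes satisfy $L_{*,t}\ge n$. Their error is at most $6F_{*,t}(n)\le6d_{*,t}$.

There are $O(\ln n)$ sets. Multiply by $\eta^{t-1}$ and sum over $t\le H$. Truncation of (1) and rounding contribute $O(1/n)$. Therefore

$$
E\|[\hat G\ \vdots\ \hat b]-[G\ \vdots\ b]\|\le C\ln^2n\;\Delta(n,q).
$$

If $\|\hat G-G\|\le1/(2g)$, then $\|\hat G^{-1}\|\le2g$, and

$$
\|\hat\theta-\theta^*\|\le C(\|\hat G-G\|+\|\hat b-b\|).
$$

Otherwise, the same inequality follows from boundedness of $\hat\theta$ and $\theta^*$.

Finally, for $q=1$, omitting delegation discards prefixes of probability at most $F_{i,t}(n)\le d_{i,t}(1)$. The error bound is unchanged. ∎

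**Theorem 2.** *For every $1\le W\le\infty$,*

$$
\mathcal E(n,W)\ge c\,\Delta(n,W),\qquad \mathcal E_{\rm loc}(n)\ge c\,\Delta(n,1).
$$

*These bounds hold even if all agents know $\xi$ and the transition probabilities. Consequently, for $W\ge C\ln^4n$,*

$$
c\,\Delta(n,W)\le\mathcal E(n,W)\le C\ln^4n\;\Delta(n,W). \tag{6}
$$

**Proof:** *Part 1. A family of instances.* Fix $t\le H$ and take a forest of at most $n^3$ pattern trees of depth $t$. The states are its nodes and a sink. The initial state is a uniformly chosen root. At an inner node, action $a\in\{1,\ldots,K\}$ leads to child $a$, and action 0 leads to the sink.

The target policy is uniform on $\{1,\ldots,K\}$. At a node with pattern $z$, agent $i$ takes action $a\ge1$ with probability $1/(Kz_i(a))$, and action 0 with the remaining probability. The leaves and the sink are absorbing, and all agents follow $\pi$ there.

On first entering leaf $l$, an agent receives a reward in $\{-1,1\}$ with mean $r(l)$. All other rewards are zero. Let $\bar r$ be the average of $r$ over the leaves.

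Take $p$ identical copies of this process, choose the initial copy uniformly, and let $\phi$ be the indicator vector of the copy. The copy index carries no information, and we suppress it. From (1),

$$
G=-\frac{1-\gamma}{p(1-\eta)}I,\qquad
\theta^*=\frac{1-\eta}{1-\gamma}\,\eta^{t-1}\bar r\,\mathbf 1.
$$

Assumptions (A1)–(A3) hold.

We compare hypothesis 0, under which $r\equiv0$, with a hypothesis 1, under which $\bar r\ge\varepsilon'$ with probability at least $3/4$. Let agent 1 append a bit indicating whether $\|\hat\theta\|\ge\eta^{t-1}\varepsilon'/2$. If the laws of this bit differ by at most $1/4$ in total variation, the two probabilities of an estimation error of at least $\eta^{t-1}\varepsilon'/2$ sum to at least $1/2$. The worst-case expected error is then at least

$$
\eta^{t-1}\varepsilon'/8. \tag{7}
$$

Below, $c_1>0$ is a sufficiently small constant.

*Part 2. The term $d_{*,t}$.* Fix $\tau$ and use one tree attaining $m=F_{*,t}(\tau)>0$. Under hypothesis 1, give the leaves with $L_{*,t}\ge\tau$ the mean reward

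$$
\delta=c_1\min\{1,\sqrt{\tau/(nm)}\},
$$

and give the other leaves mean zero. Every agent reaches these leaves with probability at most $m/\tau$. The relative entropy between the two laws of all observations is thus at most $Nn(m/\tau)\delta^2\le Nc_1^2$.

Pinsker's inequality and (7), with $\varepsilon'=m\delta$, give the lower bound $c\eta^td_{*,t}$ after optimizing $\tau$. This holds without communication restrictions.

In particular, the error is at least $cn^{-1/2}$. This already covers all terms of (2) with $t>H$, and the terms $d_{i,t}(W)$ with $W>n$. We may now assume $W\le n$.

*Part 3. A perturbation that cancels for every agent.* Put $d=\min_jd_{j,t}(W)$. For every $j$, choose $\tau_j$ such that $m_j=F_{j,t}(\tau_j)$ satisfies

$$
\min\Big\{m_j,\sqrt{\tau_jm_j/n},\sqrt{m_j/W}\Big\}\ge d/2. \tag{8}
$$

Let $\mathcal T_j$ be a tree attaining $m_j$. By (A1a), we may make every agent other than $j$ on-policy throughout $\mathcal T_j$. Call its leaves with $L_{j,t}\ge\tau_j$ *marked*. Let $\mathcal T_0$ be the tree in which all agents are on-policy.

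Use $n^3$ roots. Independently for each root, draw a label $J$ uniformly from $\{0,\ldots,N\}$ and attach $\mathcal T_J$. Independently and uniformly permute the children of every inner node, together with the corresponding pattern entries. This preserves (A1b). Given $J=j\ge1$, each specified leaf is marked with probability $m_j$. The label and the permutations form the *layout* of the root.

Put $\varepsilon=c_1d$. Under hypothesis 1, define

$$
r(l)=
\begin{cases}
(\varepsilon/m_j)\,1\{l\text{ is marked}\},&J=j\ge1,\\
-(N-1)\varepsilon,&J=0.
\end{cases}
$$

By (8), $|r|\le1/2$ for small $c_1$. The average reward within a tree is $\varepsilon$ if $J\ge1$, and $-(N-1)\varepsilon$ if $J=0$. Its expectation is $\varepsilon/(N+1)$. By Chebyshev's inequality,

$$
\bar r\ge\varepsilon':=\frac{\varepsilon}{2(N+1)}
$$

with probability $1-O(n^{-3})$.

On the other hand, for every agent $i$ and every leaf $l$,

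$$
E[r(l)\mid J\ne i]=0,\qquad
E[r(l)^2\mid J\ne i]\le N\max_j\frac{\varepsilon^2}{m_j}\le s:=\frac{4Nc_1^2}{W}. \tag{9}
$$

*Part 4. The perturbation cannot be detected.* Pass from hypothesis 0 to hypothesis 1 by changing the reward distributions of one agent at a time. For agent $i$, first change its rewards at roots with $J=i$, and then at roots with $J\ne i$. The intermediate distributions are used only to compare transcripts.

The first change affects an episode with probability at most $m_i/\tau_i$. By (8), its relative entropy, even for the complete inputs of all agents, is at most

$$
n\frac{m_i}{\tau_i}\Big(\frac{\varepsilon}{m_i}\Big)^2\le4c_1^2.
$$

For the second change, reveal to everyone the set of roots with $J=i$ and their layouts. This determines the entire policy $\pi^{(i)}$. With probability $1-o(1)$, there are $M\ge n^3/4$ remaining roots. Their layouts $Y_1,\ldots,Y_M$ are i.i.d., with the law conditioned on $J\ne i$.

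Regard all agents other than $i$ as one party holding $Y$. This party can generate their policies and episodes using private randomness.

Give agent $i$ inputs $X_1,\ldots,X_M$ as follows. Independently for each $k$, the input is empty with probability $1-s$. Otherwise it consists of a uniform leaf $l$ and a sign $R$. The sign has mean zero before the change, and mean $r_{Y_k}(l)$ after it.

Agent $i$ can simulate its observations from $X$. It privately determines which of its episodes start at the revealed roots, and generates those episodes. At the remaining roots it is on-policy, so it uses distinct, randomly chosen nonempty inputs for its other episodes. Since $sM\ge cn^2$, enough inputs are available with probability $1-o(1)$. Using distinct roots instead of sampling with replacement changes the distribution by at most $n^2/M=o(1)$.

By (9), the two input laws are exactly $P^0$ and $P^1$ of Lemma 3, with

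$$
h((l,R),y)=R\,r_y(l),\qquad h(\text{empty},y)=0.
$$

Including the appended bit, the transcripts have relative entropy at most $10^4s(W+1)\le Cc_1^2$.

Pinsker's inequality, summed over the $2N$ changes, bounds the total variation by $Cc_1+o(1)\le1/4$. Now (7) gives the lower bound $c\eta^td$. Together with Part 2, this proves the first assertion.

*Part 5. Local algorithms.* Use the construction of Part 3 with $W=1$. With probability $1-O(1/n)$, all $Nn$ episodes start at distinct roots. Given this event, their layouts are independent.

At a root with $J\ne i$, agent $i$ records only on-policy action probabilities. By (9), its terminal reward is a fair sign, given the rest of its log. The second change in Part 4 therefore leaves the joint law of all logs unchanged, given this event. The first change is bounded as before. This proves the assertion for $\mathcal E_{\rm loc}$.

Finally, $\Delta(n,q)\le\sqrt{W/q}\,\Delta(n,W)$ for $q\le W$, and $\Delta(n,n)\le2\Delta(n,\infty)$. Theorem 1 with $q=\min\{n,W/(C\ln^4n)\}$ gives the upper bound in (6). ∎

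To evaluate the rates, put $c_0=\ln(1/\eta)$. For $u\in\mathbb R_+^N$, write $|u|=\sum_iu_i$ and define

$$
\Lambda(u)=\max_{z\in\mathcal K}\ln\Big(\frac1K\sum_a\prod_iz_i(a)^{u_i}\Big),
$$

$$
\mathcal U=\{u\ge0:\ |u|\le1,\ \Lambda(u)\le(1+|u|)c_0\}.
$$

The set $\mathcal U$ is compact and convex. Let

$$
a_*=\max_{u\in\mathcal U}\frac{|u|}{1+|u|},
$$

and let $a_i$ be the same maximum restricted to the $i$-th coordinate axis. Put $\bar a=\max_ia_i$. Related convex sets govern first passage probabilities of multidimensional random walks [16].

**Theorem 3.** *Under (A1)–(A3), the following hold.*

*a) $\mathcal E(n,\infty)=n^{-a_*+o(1)}$. The minimax error of agent $i$ alone is $n^{-a_i+o(1)}$.*

*b) The exponents satisfy*

$$
\bar a\le a_*\le\min\Big\{\frac12,\sum_ia_i\Big\}.
$$

*For any prescribed $a_1,\ldots,a_N\in(0,1/2]$, some $\mathcal K$ attains the upper bound.*

*c) If $\bar a<1/2$, then for every $\beta\in[0,1)$ there is $\delta>0$ such that $\mathcal E(n,n^\beta)\ge n^{-1/2+\delta}$.*

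*d) Suppose that each pattern is a constant vector, $z(a)\equiv z$. Put*

$$
\zeta_i=\max_{z\in\mathcal K}\ln z_i,\qquad
\zeta_*=\min_{u\ge0,\,|u|=1}\ \max_{z\in\mathcal K}\sum_iu_i\ln z_i.
$$

*Then $a_i=\min\{1/2,c_0/\zeta_i\}$ for $i\in\{1,\ldots,N,*\}$, with $c_0/0=\infty$. For $1\le W\le n$,*

$$
\Delta(n,W)\asymp n^{-a_*}+W^{-1/2}(n/W)^{-\bar a}. \tag{10}
$$

*In particular, $\mathcal E_{\rm loc}(n)=n^{-\bar a+o(1)}$.*

**Proof:** By Theorems 1 and 2, it suffices to analyze $\Delta$.

*Part 1.* Let $u\in\mathcal U$ attain $a_*$, and put $\omega_*=|u|$. Markov's inequality on a pattern tree gives

$$
F_{*,t}(\tau)\le\tau^{-\omega_*}e^{t\Lambda(u)}\le\tau^{-\omega_*}\eta^{-(1+\omega_*)t}.
$$

Write $F=F_{*,t}(\tau)$. Bounding a minimum by a weighted geometric mean yields

$$
\min\{F,\sqrt{\tau F/n}\}\le F^{1-2a_*}(\tau F/n)^{a_*}\le\eta^{-t}n^{-a_*}.
$$

Thus $\Delta(n,\infty)\le n^{-a_*}$. If $\omega_*=1$, the reverse bound follows from $d_{*,1}\ge n^{-1/2}$.

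Otherwise, fix $\omega\in(\omega_*,1)$. Let $\mathcal C$ be the compact convex hull of the points

$$
(y,x)=\big(E_\nu\ln z(a),\ D(\nu\|\text{uniform})\big),
$$

where $z\in\mathcal K$ and $\nu$ is a distribution on $\{1,\ldots,K\}$. The entropy variational formula gives $\Lambda(u)=\max_{\mathcal C}(u^Ty-x)$.

For every $u\ge0$ with $|u|=\omega$, we have $\Lambda(u)>(1+\omega)c_0$. By the minimax theorem, some $(y,x)\in\mathcal C$ satisfies

$$
\omega y_0-x>(1+\omega)c_0,\qquad y_0=\min_iy_i. \tag{11}
$$

Express this point as a finite convex combination. Divide the $t$ levels of a tree into blocks in the corresponding proportions, and use the corresponding pattern throughout each block. Count the leaves whose action frequencies in each block approximate its distribution $\nu$ within $O(1/t)$. Stirling's formula gives

$$
F_{*,t}\big(e^{ty_0-O(1)}\big)\ge e^{-tx-O(\ln t)}.
$$

Taking $t=\lceil\ln n/(x+y_0)\rceil$, we obtain

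$$
\Delta(n,\infty)\ge n^{-(c_0+x)/(y_0+x)-o(1)}.
$$

By (11), $(c_0+x)/(y_0+x)<\omega/(1+\omega)$. Letting $\omega\downarrow\omega_*$ proves the first claim in a). The second is its case $N=1$.

*Part 2.* Let $\mathbf e_i$ be the $i$-th unit vector. For $u\in\mathcal U$, assumption (A1a) gives $\Lambda(u_i\mathbf e_i)\le\Lambda(u)$. Put $\kappa_i=1/(1+|u|-u_i)\le1$. Convexity and $\Lambda(0)=0$ imply

$$
\Lambda(\kappa_iu_i\mathbf e_i)\le\kappa_i(1+|u|)c_0=(1+\kappa_iu_i)c_0.
$$

Hence $\kappa_iu_i\mathbf e_i\in\mathcal U$, and $a_i\ge u_i/(1+|u|)$. Summing gives $a_*\le\sum_ia_i$. The other inequalities in b) follow from the definitions.

*Part 3.* If $\bar a<1/2$, then $\Lambda(\mathbf e_i)>2c_0$ for every $i$. Let $\bar z>1$ be the largest pattern entry, and take

$$
t=\left\lfloor\frac{(1-\beta)\ln n}{\ln(K\bar z)}\right\rfloor.
$$

Use a pattern attaining $\Lambda(\mathbf e_i)$ at every node. Integrating the tail of $L_{i,t}$ gives

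$$
e^{t\Lambda(\mathbf e_i)}\le1+t\ln\bar z\,\sup_{\tau\ge1}\tau F_{i,t}(\tau).
$$

Whenever $F_{i,t}(\tau)>0$, we have $\tau\le\bar z^t$ and $F_{i,t}(\tau)\ge K^{-t}$. Therefore $\tau/n\le\min\{F_{i,t}(\tau),n^{-\beta}\}$, so the middle term in $d_{i,t}(n^\beta)$ is the smallest. For every $i$,

$$
\eta^td_{i,t}(n^\beta)\ge c\,(nt)^{-1/2}e^{t(\Lambda(\mathbf e_i)-2c_0)/2}.
$$

This proves c).

*Part 4.* For constant patterns, $\Lambda$ is positively homogeneous, which gives the stated exponents. Moreover, $F_{i,t}(\tau)=1\{\tau\le e^{t\zeta_i}\}$ for $i\le N$.

By the minimax theorem, $\zeta_*$ is the maximum of $\min_iy_i$ over convex combinations $y$ of the vectors $\ln z$. Thus $F_{*,t}$ is an indicator with threshold $e^{t\zeta_*-O(1)}$. Formula (10) now follows from

$$
\sup_{t\ge1}\eta^t\min\Big\{1,\sqrt{e^{t\zeta}/x}\Big\}\asymp x^{-\min\{1/2,\,c_0/\zeta\}},\qquad x\ge1,
$$

applied with $(x,\zeta)=(n,\zeta_*)$ and $(n/W,\min_i\zeta_i)$. This proves d).

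To attain equality in b), take the all-ones pattern and, for each $i$, the constant pattern with $z_i=e^{c_0/a_i}$ and all other entries equal to one. Then $\zeta_*=c_0/\sum_ia_i$. ∎

**Remark 2.** The proof of Theorem 1 uses only Lemma 1 and an upper bound on the ratios. Hence (10) also describes the larger class of arbitrary stochastic policies for which every vector $(\rho_i(s,a))_i$ is bounded componentwise by one of the constant patterns. In this class, the team performs like one agent whose ratio is the best weighted *geometric mean* of the individual ratios.

## 4 Discussion

### 4.1 Consensus Algorithms under Strict ISC

The recursions in [1] use an agent's importance ratios only along its own trajectory. On the forests above, their transition-based ratios coincide with our action-based ratios. As estimators of $\theta^*$ from these episodes, they are therefore local algorithms.

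Theorem 2 applies to them for every choice of step sizes, traces and consensus matrices. Theorem 1 shows that, up to logarithmic factors, the best local performance needs only one short message per agent.

Fixed averaging can do worse. Take $p=1$, constant patterns, and an agent $j$ with $a_j<1/2$. Use a tree of depth $t=\lceil\ln(2n)/\zeta_j\rceil$ with terminal reward 1, in which only $j$ is off-policy, with ratio $e^{\zeta_j}$ at every step. With probability at least $1/2$, this agent observes no reward. The other agents' importance-weighted estimates of $b$ are exact. An average assigning agent $j$ a fixed weight $\psi_j>0$ then has error $\psi_j\eta^{t-1}\asymp n^{-a_j}$.

Under uniform ratio bounds, fixed averaging is thus limited by the *smallest* individual exponent. Optimal local algorithms attain the *largest*, and delegation can attain their *sum*.

### 4.2 Recovery of the Parametric Rate

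By Theorem 3, the team has exponent $1/2$ exactly when some probability vector $u$ satisfies

$$
(\gamma\lambda)^2\max_{z\in\mathcal K}\frac1K\sum_a\prod_iz_i(a)^{u_i}\le1.
$$

If a unit vector satisfies this condition, one agent already attains that exponent. If only other probability vectors do, attaining it requires $n^{1-o(1)}$ bits, and $O(n\ln^4n)$ bits suffice. In that case, the communication needed is essentially that of exchanging the data.

### 4.3 Scope of the Results

The number of agents is fixed, and we do not optimize constants in $N$ or logarithmic factors. Unlike the continuing model of [1], the agents share an initial distribution, so that their approximation criterion is the same. We do not assume that the features represent the value function exactly. Faster rates may be possible under that assumption, or when the state space remains fixed as $n$ grows.

## 5 An Illustrative Example

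Let $\gamma\lambda=0.95$ and $N=7$, with a deterministic target policy. At each state, at most one agent is off-policy, and that agent takes the target action with probability $1/2$. Each individual exponent is

$$
a=\frac{\ln(1/0.95)}{\ln2}\approx0.074.
$$

Since $7a>1/2$, the team exponent is $1/2$. Theorems 1–3 give the following minimax rates, with logarithmic factors omitted and exponents rounded.

| Information structure | Error | Episodes per agent for error $\epsilon$ |
|---|---|---|
| One agent | $n^{-0.074}$ | $\epsilon^{-13.5}$ |
| Seven agents, local ratios, unlimited communication | $n^{-0.074}$ | $\epsilon^{-13.5}$ |
| Seven agents, arbitrary algorithm, $\sqrt n$ bits | $n^{-0.287}$ | $\epsilon^{-3.5}$ |
| Seven agents, arbitrary algorithm, $n$ bits | $n^{-1/2}$ | $\epsilon^{-2}$ |

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax error of collaborative off-policy value function approximation as a function of policy overlap, sample size and communication. Complementary behavior policies can add their convergence exponents up to the ceiling $1/2$, and no larger gain is possible in the classes considered. Local importance ratios do not in general suffice to obtain this gain. The proposed delegation algorithm obtains it at the optimal communication cost, up to logarithmic factors.

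Further work could address continuing trajectories with different stationary distributions, a growing number of agents, and recursive implementations of the delegation step.
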